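# What Is a Collaborator Worth When Assignments Are Final? A Logarithmic Law for Collaborative Dynamic Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The collaborative dynamic bandit algorithm CoDBand serves its users from a shared pool of models with a Dirichlet process prior. Its Gibbs sampler reassigns only the current stationary period, so a finished period stays with its last model forever. The algorithm has nevertheless been analyzed as if it sampled from the exact posterior.

We determine what these final assignments cost. Suppose all users have the same scalar preference. After $n$ users, the parameter sampled for a newcomer almost surely has $(1+o(1))/(2\ln n)$ times the variance of a single user's estimate. Thus $n$ collaborators are worth $2\ln n$, for any fixed hyperparameters. On a fixed two-armed instance the regret is $T^{1-o(1)}$, while exact posterior sampling under the same prior has regret $O(\sqrt{T\ln T})$. More generally, in every dimension and for every bounded population, the pool's Hellinger error exceeds $(\ln n)^{-1-\epsilon}$ infinitely often.

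## 1 INTRODUCTION

A collaborative bandit algorithm uses what it has learned from earlier users to serve the next one. CoDBand, proposed by Li, Wu and Wang [1], does so through a pool of linear models. A collapsed Gibbs sampler assigns each user's recent observations to a model according to popularity and fit. Arms are then chosen by Thompson sampling from that model.

Once a stationary period ends, its assignment is never sampled again. This keeps the algorithm cheap, because old observations survive only in the sufficient statistics of the models. It also creates a selection effect. A Dirichlet process keeps opening duplicates of the same preference, and a duplicate whose mean is slightly too high attracts the users whose noise is slightly too high. Its new data then nearly confirm its error.

In this work we ask how fast such a pool learns, and prove three results.

- For every bounded population, convergence is at best logarithmic (Theorem 1).
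- For identical users with a scalar preference, the variance of the pool is asymptotically $1/(2\ln n)$ (Theorem 2).
- The resulting regret is almost linear, although exact inference under the same prior has square-root regret up to a logarithm (Theorem 3).

The analysis in [1] starts from the premise that the sampled model has its exact posterior law. Theorem 3 shows that this premise fails, and that the failure can change the regret exponent. The final bound in [1] is Bayesian and includes a charge per stationary period, so we do not claim a counterexample to that formula.

## 2 RELATED WORK

With final assignments, the pool evolves as sequential imputation for a Dirichlet process mixture [2] with one particle. Tsiligkaridis and Forsythe [3] sample labels in this way and bound the number of clusters under assumptions on the quality of fit. Their argument that the predictive density converges assumes correct clustering. Miller and Harrison [4] show that even the exact posterior has extra clusters on data from one Gaussian. We know of no earlier convergence rate, or lower bound on the rate, for the one-pass sampler.

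On a logarithmic clock, the pool follows the population version of the Wasserstein–Fisher–Rao flow of Yan, Wang and Rigollet [5], studied further in [6]. We obtain this by the ODE method of stochastic approximation [7]. Dwivedi et al. [8] showed that EM is slow when two symmetric components are fitted to one Gaussian. Xu, Fazel and Du [9] proved an $O(t^{-1/2})$ Kullback–Leibler bound for gradient EM with a fixed number of components and fixed weights, and we use their Stein identity. Here the weights change, the updates are random, and new components arrive forever. We obtain the exact rate and its constant.

Phan, Abbasi-Yadkori and Domke [10] show that a constant inference error can give Thompson sampling linear regret. In our instance the error vanishes, and it arises from a published algorithm. Hong et al. [11] analyze exact posterior sampling for changing latent states and use a particle approximation in practice.

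## 3 METHODOLOGY

We first describe the environment, then reduce the algorithm to a process on pools, and finally study the motion of individual models.

### 3.1 A stream of users

Users arrive one after another, with parameters $\theta_n\in\mathbb R^d$ drawn independently from a distribution with bounded support. Each stays for $md$ rounds and is offered the arms $\{\pm\xi\mathbf e_i\}$ exactly $m$ times for each coordinate $i$, where $0<\xi\le1$. Arm $\mathbf x$ pays $\mathbf x^\top\theta_n$ plus $N(0,\sigma^2)$ noise. Equivalently, there is one user whose change points are announced.

We run CoDBand with a fixed concentration parameter $\alpha>0$ and without its change detector. The Gibbs step uses the joint marginal likelihood of the current user's data. Equation (5) of [1] uses a product of one-observation marginals instead, and the two agree when $m=1$. For $m=d=1$, fixing $\alpha$ is the only modification.

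Rescale parameters as $\phi=(\xi\sqrt m/\sigma)\theta$. Whichever arms are played, the sign-corrected rewards of user $n$ have a sufficient statistic $Y_n\sim N(\phi_n,I)$. Let $\gamma$ be the standard Gaussian density and $G^*$ the law of $\phi_n$. The $Y_n$ are then i.i.d. with density $p^*=G^**\gamma$. Write the rescaled base measure as $\pi_0=N(\mu_0,\lambda^{-1}I)$. We allow any $\mu_0$, so that coordinates can be translated.

### 3.2 The pool process

After $n$ users the pool has $K_n$ models. Model $k$ holds $n_k$ users and has posterior $\pi_k=N(\mu_k,v_kI)$ and weight $w_k$, where

$$v_k=\frac1{\lambda+n_k},\qquad \mu_k=v_k\Big(\lambda\mu_0+\sum_{i\in k}Y_i\Big),\qquad w_k=\frac{n_k}{n+\alpha}.$$

Index $0$ stands for a new model, with $n_0=0$ and $w_0=\alpha/(n+\alpha)$. Define

$$\Pi_n=\sum_{k\ge0}w_k\pi_k,\qquad p_n=\Pi_n*\gamma,\qquad H_n=\|\sqrt{p_n}-\sqrt{p^*}\|_2 .$$

We write $\Pi(f)$ for $\int f\,d\Pi$, and $\Pi(f;E)$ for the integral over a set $E$.

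Each Gibbs step first removes the current user's data from the pool. User $n+1$ is therefore served by Thompson sampling with prior $\Pi_n$, and only the last Gibbs draw $z$ affects the future. Put

$$q_k=\pi_k*\gamma,\qquad g_n=p^*/p_n,\qquad D_n=g_n*\gamma .$$

Given the history $\mathcal F_n$ of the first $n$ users,

$$P(z=k,\ Y_{n+1}\in dy\mid\mathcal F_n)=w_k\,q_k(y)\,g_n(y)\,dy. \tag{1}$$

In particular, model $k$ receives the user with probability $w_k\pi_k(D_n)$.

### 3.3 Motion on a logarithmic clock

The lemmas are proved after the references.

**Lemma 1.** *Fix $A,r>0$. There are deterministic constants $C_A,B,C_r$ such that, almost surely for all large $n$:*

*(a) $\Pi_n(e^{A|\phi|})\le C_A$;*

*(b) $p^*(y)\le g_n(y)\le e^{B(1+|y|)}$ for all $y$;*

*(c) $D_n-1$ and its derivatives up to order three are bounded by $C_rH_n$ on $\{|x|\le r\}$.*

*Moreover, $K_n=O(\ln n)$ and $\max_k|\mu_k|=O(\sqrt{\ln n})$ almost surely.*

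From now on, *time $s$* refers to the pool after $n=\lfloor e^s\rfloor$ users. The next lemma says that the pool keeps producing models, near any prescribed location, whose later motion is almost free of noise. We call them *tracers*.

**Lemma 2.** *For each $r\ge1$ there is $\kappa\in(0,1/3]$ with the following property. Fix $|x_0|\le r-1$ and $\eta\in(0,1)$. Almost surely, for every large integer $t$, there are a time $s_0\in[t,2t]$ and a model, with mean $\mu(\cdot)$ and weight $w(\cdot)$, such that $|\mu(s_0)-x_0|\le\eta$ and*

$$\Big|\mu(s')-\mu(s)-\int_s^{s'}\nabla D(\mu)\Big|+\Big|\ln\frac{w(s')}{w(s)}-\int_s^{s'}\big(D(\mu)-1\big)\Big|\le\eta e^{-\kappa(s-s_0)} \tag{2}$$

*whenever $s_0\le s\le s'$ and $|\mu|\le r$ on $[s_0,s')$.*

By Lemma 1(c), a misplaced tracer is corrected only as fast as the whole pool is wrong. This already rules out fast learning.

**Theorem 1.** *For every $d$, every $G^*$ with bounded support and all hyperparameters, almost surely*

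$$\sum_n H_n/n=\infty .$$

*In particular, for every $\epsilon>0$, $H_n>(\ln n)^{-1-\epsilon}$ infinitely often.*

*Proof.* Work on the event that the sum is finite, so that $\int^\infty H\,ds<\infty$. Take $x_0$ at distance $2$ from the support of $G^*$, and set $r=|x_0|+2$ and $\eta=1/4$. By Lemma 1(c), both integrals in (2) are at most $1/4$ in magnitude for a sufficiently late tracer. That tracer stays within $3/4$ of $x_0$ forever, and its weight stays above $e^{-1/2}w(s_0)$. Hence $\liminf_n\Pi_n(|\phi-x_0|\le1)>0$.

On the other hand, $H_n\to0$ along a subsequence. Dividing characteristic functions by that of $\gamma$ shows that $\Pi_n\to G^*$ weakly along it. This is a contradiction, since the closed unit ball about $x_0$ is $G^*$-null. ∎

## 4 REGRET ANALYSIS

We now take $d=1$ and give all users the same parameter, which is the case most favorable to collaboration. Translate coordinates so that this parameter is $\phi=0$. Then $p^*=\gamma$. Let $Z\sim N(0,1)$, and for a mixture $\Pi$ define

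$$e_\phi(y)=e^{\phi y-\phi^2/2},\qquad L=\Pi(e_\phi)=\frac{\Pi*\gamma}{\gamma},\qquad D(x)=E\frac{e_x(Z)}{L(Z)},$$

$$\mathcal Qf=\Pi\big(f\,(D-1)+f'D'\big).$$

This $D$ agrees with the one in Section 3. Functions of $y$ inside $E$ are evaluated at $Z$.

**Lemma 3.** *Almost surely the mean of $\Pi_n$ is $O(n^{-1/3})$. Let $\Pi$ be the pool at time $s$, shifted to have mean zero, and compute $D,H,\mathcal Q$ from it. Then Lemma 1(a), (c) and Lemma 2 remain valid. Moreover, for each even $\ell$, the moment $F_\ell=\Pi(\phi^\ell)$ satisfies*

$$F_\ell=\hat F_\ell+O(e^{-s/3}),\qquad \hat F_\ell'=\mathcal Q\phi^\ell,$$

*for an absolutely continuous function $\hat F_\ell$ of $s$.*

Below, $\Pi$ without a subscript is this centered pool. Put

$$V=F_2,\qquad \hat V=\hat F_2,\qquad \psi=L-1-\ln L\ge0,\qquad \mathcal E=E[(1+Z^2)\psi].$$

With $\rho=(L-1)^2/L$ we have $1/L=2-L+\rho$. Since $E[e_xe_\phi]=e^{x\phi}$, this gives

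$$D(x)=2-\Pi(e^{x\phi})+E[e_x\rho]. \tag{3}$$

**Lemma 4.** *Every centered finite Gaussian mixture satisfies*

*(a) $\mathcal Q\phi^2\le-\frac78\min(V,\frac12)^2$ and $H^2\le\min(\mathcal E,V/2)$.*

*If $V\le1/2$, then also, with an absolute constant $C$:*

*(b) $\mathcal Q\phi^2\le-\mathcal E/4$;*

*(c) $D$ is log-concave, $D+|D'|\le C$, $\operatorname{sgn}(x)D'(x)\le C\mathcal E$ for all $x$, and*
$$|D(0)-1|+|D'(0)|+|D''(0)+V|\le C\mathcal E .$$

Two things could still spoil an exact law. The variance could collapse early, or distant models of small weight could carry a fixed share of it. The next lemma excludes both. We write $O(s^{-\infty})$ for decay faster than every power of $s$. Constants in almost sure statements may depend on the sample path.

**Lemma 5.** *Almost surely:*

*(a) $V=O(1/s)$;*

*(b) $\limsup sV>0$;*

*(c) $\Pi(e^{A|\phi|};|\phi|>\epsilon)=O(s^{-\infty})$ for all $A,\epsilon>0$.*

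These estimates determine the variance exactly.

**Theorem 2.** *For identical users with $d=1$, and for all $\alpha,\lambda,\mu_0$, almost surely*

$$\lim_{n\to\infty}\,2\ln n\cdot\Pi_n(\phi^2)=1\qquad\text{and}\qquad H_n=O(1/\ln n).$$

A single model holding $N$ users has posterior variance about $1/N$. The pool is therefore as uncertain as a model holding $2\ln n$ users. The second claim shows that the exponent in Theorem 1 is optimal.

*Proof.* By centering, $L(y)-1=\Pi(e_\phi(y)-1-\phi y)$. Split this as $L_1+L_2$ according to whether $|\phi|\le1$. Taylor's theorem gives $|L_1|\le CVe^{2|y|}$, and Lemma 5(c) gives $E[e^{A|Z|}|L_2|]=O(s^{-\infty})$. Jensen's inequality gives $L\ge e^{-V/2}$, so

$$\rho\le C\min(|L-1|^2,|L-1|)\le C'(L_1^2+|L_2|).$$

Consequently, for every $A$,

$$E[e^{A|Z|}\rho]=O(V^2)+O(s^{-\infty}). \tag{4}$$

Put $W=V+s^{-2}$. For $|x|\le r$ and any $\epsilon>0$,

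$$|\Pi(\phi^2e^{x\phi})-V|\le(e^{r\epsilon}-1)V+O(s^{-\infty}).$$

By (3) and (4), $D''=-V+o(W)$ on compact sets, and $D(0)-1$ and $D'(0)$ are $o(W)$. Thus

$$D(x)=1-\tfrac12Vx^2+o(W)\quad\text{in }C^2\text{ on compact sets}. \tag{5}$$

Centering also gives $\mathcal Q\phi^2=\Pi\big(\phi^2(D-1)+2\phi(D'-D'(0))\big)$. The region $|\phi|>\epsilon$ contributes $O(s^{-\infty})$. On its complement, (5) shows that the integrand is $\phi^2(-2V+O(\epsilon^2V)+o(W))$. Since $\epsilon$ is arbitrary,

$$\hat V'=-2V^2+o(W^2).$$

So $(1/\hat V)'=2+o(1)$ wherever $\hat V\ge s^{-2}$. By Lemma 5(b) there are arbitrarily large $s_1$ with $1/\hat V(s_1)\le Cs_1$. From such a time onward, $1/\hat V\le Cs_1+3(s-s_1)<s^2$, so the condition persists. Therefore $s\hat V\to1/2$.

Finally, $H^2=E(\sqrt L-1)^2\le E\rho=O(s^{-2})$ by (4). Undoing the centering changes the second moment and $H$ by $O(n^{-1/3})$. ∎

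We turn to regret. Let the common parameter be $\theta\ne0$ in the original coordinates, and put $\zeta=\xi\sqrt m\,|\theta|/\sigma$. Let $mM_S$ be the number of wrong recommendations made to the first $S$ users. The regret at $T=mS$ is $R_T=2\xi|\theta|\,mM_S$.

**Theorem 3.** *For every $\epsilon>0$, CoDBand almost surely satisfies*

$$S^{1-\epsilon}\le M_S=O(S/\ln S)$$

*for all large $S$, and $E M_S\ge S^{1-\epsilon}$ for $S\ge S_0$. Thompson sampling from the exact posterior under the same Dirichlet process prior satisfies*

$$E M_S\le C\sqrt{S\ln S}\qquad(S\ge2).$$

*Here $C$ and $S_0$ depend only on $\zeta,\lambda,\alpha$, and $S_0$ also on $\epsilon$.*

For a fixed instance, the two regrets are $T^{1-o(1)}$ and $O(\sqrt{T\ln T})$. With $\xi=m^{-1/2}$ the expectation bounds are uniform in the visit length. They give $\sqrt{ST}\,S^{-o(1)}$ for CoDBand and $O(\sqrt{T\ln S})$ for exact sampling.

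*Proof.* By symmetry, assume that the wrong arm is played when the sampled parameter exceeds $\zeta$.

*Lower bound.* Let $\Lambda_\phi$ be the likelihood ratio of $\phi$ against $0$ for the first $i<m$ sign-corrected rewards of user $n+1$. Given $\mathcal F_n$, the next recommendation is wrong with probability $E[\Pi_n(\Lambda_\phi;\phi>\zeta)/\Pi_n(\Lambda_\phi)]$. We have $E\ln\Lambda_\phi\ge-\phi^2/2$ and $E\ln\Pi_n(\Lambda_\phi)\le0$. By Jensen's inequality, the error probability is at least

$$\Pi_n(e^{-\phi^2/2};\phi>\zeta). \tag{6}$$

Fix $\delta\in(0,1/4)$, and set $x_0=(\zeta+1)/\sqrt\delta$, $r=x_0+2$ and $\eta=\sqrt\delta/3$. For large $s=\ln n$, take a tracer with $s_0\in[\delta s,2\delta s+2]$. By (5) and Theorem 2, at time $u$ and for $|x|\le r$,

$$D'(x)=-x/(2u)+o(1/u),\qquad D(x)-1=O(1/u).$$

For $s_0\le u\le s$, up to and including any first exit from $[-r,r]$, inequality (2) therefore gives

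$$\Big|\mu(u)-x_0+\int_{s_0}^u\frac{\mu(u')}{2u'}\,du'\Big|\le3\eta .$$

By Gronwall's inequality, $|\mu(u)-x_0\sqrt{s_0/u}|\le3\eta\sqrt{s/s_0}\le1$. So there is no exit, and $\mu(s)\in[\zeta,r]$.

By (2) again, $w(s)\ge c\,w(s_0)\ge c'n^{-2\delta}$. Hence (6) is at least $c''n^{-2\delta}$ for all large $n$. Sum over $n$ and take $\delta<\epsilon/2$. The law of the pool process does not involve $m$, so the expectation bound is uniform in $m$. The almost sure bound follows from Lévy's form of the Borel–Cantelli lemma [12]: a sum of adapted $[0,1]$-valued variables is asymptotic to the sum of their conditional means when the latter diverges, and is finite otherwise.

*Upper bounds.* Consider a user served by Thompson sampling with any prior $\Pi'$. Let $\tau$ be the total variation distance between $\Pi'*\gamma$ and $\gamma$. Under the prior predictive law, each sampled parameter has marginal law $\Pi'$. By sufficiency of $Y$, the true error probability in each round is thus at most $\Pi'(\phi>\zeta)+\tau$.

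Integrating $\sqrt2e^{-y^2/2}$ against the two densities gives $\Pi'(1-e^{-\phi^2/4})\le\sqrt2\,\tau$. So the error probability is at most $C_\zeta\tau$. For CoDBand, $\tau\le H_n=O(1/\ln n)$, and Lévy's lemma gives the stated bound.

For exact sampling we use the standard chain-rule argument (see [13]). The expected Kullback–Leibler divergences from $\gamma$ to the first $S$ predictive densities sum to the divergence from $\gamma^{\otimes S}$ to the Bayesian marginal of $Y_1,\dots,Y_S$. The one-model partition has prior probability $\prod_{n=1}^{S-1}\frac n{n+\alpha}\ge e^{-\alpha(1+\ln S)}$. Keeping only this partition bounds the divergence by

$$\alpha(1+\ln S)+\tfrac12\ln(1+S/\lambda)+\tfrac12\lambda\zeta^2 .$$

Pinsker's inequality and Cauchy–Schwarz complete the proof. ∎

## 5 CONCLUSIONS & FUTURE WORK

A Dirichlet process pool with final assignments learns at best logarithmically. For identical users we found its exact rate and showed that the regret becomes almost linear. Exact inference under the same prior avoids this loss.

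The sharp law and the regret bound are proved for scalar preferences. All results use a fixed concentration parameter. Theorem 1 needs a bounded population, so it covers every finite mixture but not a population drawn from the Gaussian-based Dirichlet process itself. We leave these extensions open. It would also be useful to know how much resampling of old periods, or which merge moves, would restore a polynomial rate.

## 6 PROOF OF LEMMA 1

Each $\mu_k$ is a convex combination of $\mu_0$ and the model's data. Hence $\max_k|\mu_k|=O(\sqrt{\ln n})$, and

$$n_ke^{A|\mu_k|}\le\lambda e^{A|\mu_0|}+\sum_{i\in k}e^{A|Y_i|}.$$

Summing over $k$ and using $K_n\le n$, $v_k\le1/\lambda$ and the strong law gives (a).

Jensen's inequality and (a) give $p_n\ge\gamma e^{-C(1+|y|)}$. Bounded support gives $p^*\le\gamma e^{C|y|}$. Together with $p_n\le1$, these prove (b). By (1), a new model then opens with conditional probability $O(1/n)$, so Lévy's lemma gives $K_n=O(\ln n)$.

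For (c), write $g_n-1=(\sqrt{p^*}-\sqrt{p_n})(\sqrt{p^*}+\sqrt{p_n})/p_n$. Cauchy–Schwarz gives

$$|\nabla^j(D_n-1)(x)|^2\le H_n^2\int|\nabla^j\gamma(y-x)|^2\,\frac{2(g_n(y)+1)}{p_n(y)}\,dy .$$

The preceding estimates bound the integral uniformly for $|x|\le r$. ∎

## 7 PROOF OF LEMMA 2

We may assume $r\ge|\mu_0|$. We may also assume that Lemma 1(b) holds surely for $n\ge n^*$. Indeed, at any such step where it fails, draw $Y_{n+1}$ from $p_n$ instead, so that (1) holds with $g_n=1$. The modified process coincides with the original with probability tending to one as $n^*\to\infty$.

**One step.** Consider a model with count $j\ge1$, variance $v$, predictive density $q$ and mean $|\mu|\le r$. By Lemma 1(b), there are positive constants with

$$D(\mu)\ge2c_0,\qquad \int qg\ge c,\qquad \int(1+|y-\mu|^2)\,qg\le C.$$

Gaussian smoothing also gives $\int qg=D(\mu)+O(v)$ and $\int(y-\mu)qg=\nabla D(\mu)+O(v)$.

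When the model receives a user, $X=(\mu,\ln j)$ jumps by $\big(\frac{Y-\mu}{j+1+\lambda},\ln(1+\frac1j)\big)$. By (1),

$$E[\Delta X\mid\mathcal F_n]=\frac{(\nabla D(\mu),D(\mu))+O(1/j)}{n+\alpha},\qquad E[|\Delta X|^2\mid\mathcal F_n]\le\frac C{j^2}P(\text{jump}\mid\mathcal F_n). \tag{7}$$

**Tracking.** Follow the model from the time $s_0$ when its count reaches a large constant $J$, stopping if $|\mu|$ exceeds $r$. Phase $i$ consists of the steps taken with count in $[j_i,2j_i)$, where $j_i=2^iJ$. A phase has at most $j_i$ jumps, so the martingale part of $X$ accumulated in it has second moment at most $C/j_i$.

Say that the phase *fails* if this martingale ever exceeds $j_i^{-1/4}$ in norm. By Doob's inequality, failure has probability at most $Cj_i^{-1/2}$. For large $J$ these probabilities sum to at most $1/2$.

Until a failure, the martingale part varies by $O(j(s)^{-1/4})$ after time $s$. For large $J$, (7) then gives

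$$j(s')\ge j(s)e^{c_0(s'-s)-1}. \tag{8}$$

The $O(1/j)$ terms in (7) therefore sum to $O(1/j(s))$ after time $s$. Replacing sums by integrals, and $\ln(n+\alpha)$ by $s$, costs $O(1/n)$. So the left side of (2) is at most

$$Cj(s)^{-1/4}\le C'J^{-1/4}e^{-c_0(s-s_0)/4}.$$

With $\kappa=\min(c_0/4,1/3)$ and $J$ large, (2) holds if no phase fails.

**Seeding.** Let $B_0$ be the ball of radius $\eta/2$ about $x_0$. Among users $N+1,\dots,2N$, consider the first model opened by a point of $B_0$. Call it a *seed* if its first $J$ points all arrive in this window and lie in $B_0$. For large $J$, its mean at count $J$ is within $\eta$ of $x_0$.

At each step, the next required arrival has conditional probability at least $c/N$. The probability that the candidate opens or receives any point is at most $CJ/N$. Summing over the possible arrival times, a seed exists with conditional probability at least

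$$\binom NJ(c/N)^J(1-CJ/N)^N\ge c_J>0$$

for large $N$.

**Repetition.** Place $\lfloor\sqrt t\rfloor$ consecutive blocks of length $\sqrt t$ in $[t,2t]$, and look for a seed at the start of each. A block *succeeds* if it has a seed and no phase of that seed fails before the block ends. This has conditional probability at least $c_J/2$. So the probability that no block succeeds is at most $(1-c_J/2)^{\lfloor\sqrt t\rfloor}$.

By (8), a later failure of a successful seed can occur only in a phase with $j_i\ge e^{c_0\sqrt t/2}$. Over all blocks, this has probability at most $C\sqrt t\,e^{-c_0\sqrt t/4}$. Both bounds are summable in $t$, and the Borel–Cantelli lemma finishes the proof. ∎

## 8 PROOF OF LEMMA 3

Let $f=\phi^\ell$, and let $\pi_k^Y$ be $\pi_k$ updated with $Y=Y_{n+1}$. On the event $z=k$,

$$(n+1+\alpha)(\Pi_{n+1}-\Pi_n)=\pi_k^Y-\Pi_n+n_k(\pi_k^Y-\pi_k). \tag{9}$$

By (1) and Bayes' rule, $E[\mathbf 1_{z=k}\,\pi_k^Y(f)\mid\mathcal F_n]=w_k\pi_k(fD_n)$. The conditional mean of (9), applied to $f$, is therefore

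$$\Pi_n(f(D_n-1))+\sum_{k\ge1}w_kn_k\operatorname{Cov}_{\pi_k}(f,D_n).$$

By Taylor's theorem and Lemma 1(b),

$$n_k\operatorname{Cov}_{\pi_k}(f,D_n)=\pi_k(f'D_n')+O(n_k^{-1/2}e^{C|\mu_k|}).$$

Here $e^{C|\mu_k|}=n^{o(1)}$ and $\sum_{k\ge1}w_kn_k^{-1/2}\le\sqrt{K_n/n}$. The missing term $w_0\pi_0(f'D_n')$ is $O(1/n)$. So the conditional mean is $\mathcal Qf+O(n^{-1/2+o(1)})$, with $\mathcal Q$ computed from $\Pi_n$.

Applied to $f$, the right side of (9) is bounded by $C(1+|Y|+\max_k|\mu_k|)^\ell$. The martingale increments of $\Pi_n(f)$ thus have conditional variance at most $n^{-2+o(1)}$. After multiplication by $n^{1/3}$ they form an almost surely convergent series. By Abel summation, their tail sums are $O(n^{-1/3})$. Since $\mathcal Qf$ is bounded, replacing the drift sum by an integral costs $O(1/n)$. This proves the moment statement before centering.

The mean $b$ of $\Pi_n$ satisfies

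$$(n+\alpha)b=\alpha\mu_0+\sum_{i\le n}Y_i+\lambda\sum_{k\ge1}(\mu_0-\mu_k),$$

so $b=O(n^{-1/3})$. If $D$ is computed from the centered pool, completing the square gives

$$D_n(x)=e^{b^2-bx}D(x-2b).$$

For the centered pool $1/L\le e^{V/2}$, so $D$ and each of its derivatives are bounded. With Lemma 1(a), centering changes $\Pi(f)$ and $\mathcal Qf$ by $O(|b|)$, and changes $D$ and $D'$ on compact sets by $O(|b|)$. These errors integrate to $O(e^{-s/3})$ after time $s$. This preserves the moment statement, and it preserves (2) if Lemma 2 is first applied with $\eta/2$. Lemma 1(a) is unaffected up to constants, and the proof of Lemma 1(c) applies unchanged. ∎

## 9 PROOF OF LEMMA 4

Let $h=L'/L$ and $a=E[Zh]=Eh'$, the equality being Stein's identity. Since $L''/L=h'+h^2$,

$$\Pi(\phi^2D)=E\frac{L''}L=a+Eh^2,\qquad \Pi(\phi D')=E\frac{ZL'-L''}L=-Eh^2 .$$

The second formula is the identity used in [9]. Also $E[(Z^2-1)L]=V$ and $E[(Z^2-1)\ln L]=a$. Using $Eh^2\ge a^2$, we obtain

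$$\mathcal Q\phi^2=a-V-Eh^2\le a-a^2-V,\qquad V-a=E[(Z^2-1)\psi]. \tag{10}$$

Jensen's inequality gives $\ln L\ge-V/2$. Next, $\partial_\phi^2e_\phi(y)=e^{y^2/2}(u^2-1)e^{-u^2/2}$ with $u=y-\phi$, and this is at most $2e^{(y^2-3)/2}$. Taylor's theorem and centering give $L(y)-1\le Ve^{(y^2-3)/2}$.

Now $\psi\le(\ln L)^2/2$ when $L\le1$, and $\psi\le(L-1)^2/2$ when $L\ge1$. Hence $\psi\le V^2/8$ for $y^2\le1$, and $\psi\le V^2/2$ for $y^2\le3$. By (10), $a\le V+V^2/8$.

**(a)** We bound $a-a^2-V$ in three cases.

- If $V\ge1/2$, it is at most $1/4-V\le-1/4$.
- If $a\le V<1/2$, it is at most $-V^2$, because $a-a^2$ is increasing there.
- If $a>V$, it is at most $V^2/8-V^2$.

For the second claim, $(\sqrt L-1)^2\le\psi$ and $E\psi=-E\ln L\le V/2$.

**(b)** Since $1+y^2=2(y^2-1)+(3-y^2)$, we have $\mathcal E\le2(V-a)+\frac32V^2$. By (10) and (a), this is at most $-4\mathcal Q\phi^2$.

**(c)** The function $L$ is log-convex, so $1/L$ is log-concave. Convolution with a Gaussian preserves log-concavity [14], so $D$ is log-concave. The bound $1/L\le e^{1/4}$ bounds $D$ and $D'$, and it implies $\rho\le C\psi$. The estimates at $0$ now follow from (3), which also gives $D(0)\ge1$. For $x>0$, log-concavity gives $D'(x)\le D(x)D'(0)/D(0)\le C\mathcal E$. The case $x<0$ is symmetric. ∎

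## 10 PROOF OF LEMMA 5

**(a)** By Lemmas 3 and 4(a), $\hat V$ decreases to $0$. For large $s$ we have $(1/\hat V)'\ge1/2$ wherever $\hat V\ge1/s$. Hence $\hat V=O(1/s)$ and $H\to0$. Lemma 4 and Cauchy–Schwarz also give

$$\int_s^\infty\mathcal E\le4\hat V(s)=O(1/s),\qquad \int_s^{2s}H\le2\sqrt{s\hat V(s)}. \tag{11}$$

**(b)** With $r=6$, take a late tracer from $x_0=0$, and a later one from $x_0=4$ that starts at time $s_1$. We will choose $\eta\le1/4$ depending only on $\kappa$.

By Lemma 4(c) and (11), the total outward drift of each tracer is below $1/4$. Applying (2) from the last time at which $|\mu|\le|x_0|+\eta$ shows that $|\mu|\le|x_0|+1$ forever. So neither tracer exits, and the difference $\Delta$ of their means satisfies $|\Delta(s_1)|\ge2$.

On $[-6,6]$, both $|D''|$ and $|D-1|$ are at most $CH$. We may assume $CH\le\kappa/2$ after $s_1$. Put $I(s)=C\int_{s_1}^sH$. Inequality (2) and Gronwall's inequality, run backward over a unit interval, give

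$$|\Delta(s_1+i)|\le\big(|\Delta(s_1+i+1)|+2\eta e^{-\kappa i}\big)e^{I(s_1+i+1)-I(s_1+i)} .$$

Iterating, for $s\in s_1+\mathbb N$,

$$2\le|\Delta(s)|e^{I(s)}+2\eta\sum_{i\ge0}e^{-\kappa i+\kappa(i+1)/2}.$$

Choose $\eta$ so that the last term is at most $1$. Then $|\Delta|\ge e^{-I}$, and by (2) both weights are at least $ce^{-I}$. Therefore $V\ge c'e^{-3I}$. Comparing with (a),

$$\int_{s_1}^sH\ge c\ln s\qquad\text{for all large }s. \tag{12}$$

The numbers $a_i=2^i\hat V(2^i)$ are bounded. By (11) and (12), the averages of $\sqrt{a_i}$ are eventually bounded away from zero. So $a_i\ge c$ on a set of indices of positive lower density.

For each large such $i$, monotonicity of $\hat V$ gives $V\ge c'/s$ on $[2^{i-1},2^i]$. By (11) and Markov's inequality, $\mathcal E\le C'/s^2$ on at least half of this interval. Thus there is $\nu\in(0,1)$ such that the set

$$\mathcal T=\{s:\ V\ge c'/s,\ \mathcal E\le C'/s^2\}$$

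satisfies

$$\int_{\mathcal T\cap[1,s]}\frac{du}u\ge2\nu\ln s\qquad\text{for all large }s. \tag{13}$$

This proves (b).

**(c)** For even $\ell$, put $U(x)=x^\ell(D(x)-1)+\ell x^{\ell-1}D'(x)$, so that $\mathcal Q\phi^\ell=\Pi(U)$. We claim that for large $s$,

$$U(x)\le-\frac{c\sqrt\ell}s\mathbf 1_{\mathcal T}(s)\,x^\ell+C_\ell\,\mathcal E\,(|x|^{\ell-1}+|x|^{\ell+1}), \tag{14}$$

with $c$ independent of $\ell$. Lemma 4(c) gives $D(x)\le1+C\mathcal E(1+|x|)$ and $\operatorname{sgn}(x)D'(x)\le C\mathcal E$, which prove (14) off $\mathcal T$.

On $\mathcal T$ we have $H=O(1/s)$. By Lemmas 1(c) and 4(c), there is a fixed $\delta\in(0,1]$ with $D''\le-c'/(2s)$ on $[-\delta,\delta]$. By symmetry, take $x\ge0$. For $x\le\delta$ we get $D'(x)\le C\mathcal E-c'x/(2s)$, which gives (14). For $x\ge\delta$, log-concavity gives

$$D'(x)\le D(x)D'(\delta)/D(\delta)\le-c_1D(x)/s.$$

If $D(x)\le1/2$, then $U(x)\le-x^\ell/2$. Otherwise $D'\le-c_1/(2s)$ throughout $[\delta,x]$, and

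$$\frac{U(x)}{x^\ell}\le C\mathcal E-\frac{c_1}{2s}\Big(x-\delta+\frac\ell x\Big)\le C\mathcal E-\frac{c_1\sqrt\ell}{2s}.$$

This proves (14).

By Hölder's inequality and Lemma 1(a), $\Pi(|\phi|^{\ell-1}+|\phi|^{\ell+1})\le C_\ell F_\ell^{1-1/\ell}$. Put $N=(\hat F_\ell+e^{-s/4})^{1/\ell}$. For large $s$ this is positive and bounded, and $F_\ell\le N^\ell\le F_\ell+2e^{-s/4}$. Integrate (14) against $\Pi$. Once $c\sqrt\ell/s\le1/8$, the derivative of $e^{-s/4}$ absorbs the difference between $F_\ell$ and $N^\ell$, leaving

$$N'\le-\frac c{\sqrt\ell\,s}\mathbf 1_{\mathcal T}N+C_\ell\,\mathcal E .$$

Integrating from $s^\nu$ to $s$, and using (11) and (13), gives

$$N(s)=O\big(s^{-c\nu/\sqrt\ell}+s^{-\nu}\big).$$

Hence $F_\ell=O(s^{-c_2\sqrt\ell})$, with $c_2>0$ independent of $\ell$. Since $\ell$ is arbitrary, Markov's inequality gives $\Pi(|\phi|>\epsilon)=O(s^{-\infty})$. Cauchy–Schwarz and Lemma 1(a) then give (c). ∎
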